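# Exact Inversion of Multivariate Nearest Neighbor Smoothing

Claude

*Autonomous unpublished manuscript*

A nearest neighbor (nn) density estimator using $k$ out of $n$ observations fluctuates about a deterministic centering function, which is a nonlinear smoothing of the underlying law. We ask whether this smoothing can be undone when $m=k/n$ is fixed. For every law on $\mathbf R^p$ with no atom of mass at least $m$, an explicit formula recovers all ball probabilities exceeding $m$ from two centering functions, those of the uniform and the Epanechnikov kernel. The two functions, given on all of $\mathbf R^p$, therefore determine the law when $m\le 1/2$. This threshold is sharp, and the first function alone is insufficient for every $p$ and $m$. The proof treats the graph of the nn radius as an initial surface for a wave equation. The method also shows that population local linear fits of span at most $1/2$ determine the regression function, for any design density and the weights $(1-|y|^2)_+^\gamma$, $\gamma=0,1,\dots$. For bounded densities on a ball it gives a stability inequality in energy distance.

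*AMS subject classifications:* 62G07, 62E10, 44A12.

*Key words and phrases:* density estimators, nearest neighbor, distance to a measure, identifiability, spherical means.

## 1. Introduction and Background

Let $X_1,\dots,X_n$ be independent observations from a law $\mu$ on $\mathbf R^p$, and let $R_n(x)$ be the $k$th smallest of their Euclidean distances from $x$. The density estimator of Loftsgaarden and Quesenberry (1965) and its kernel-type version are

$$g_n^*(x)=\frac{k}{nc_0R_n(x)^p},\qquad g_n(x)=\frac1{nR_n(x)^p}\sum_{i=1}^nK\Big(\frac{x-X_i}{R_n(x)}\Big),\tag{1.1}$$

where $c_0$ is the volume of the unit ball. Their consistency, bias and risk were studied by Moore and Yackel (1977), Mack and Rosenblatt (1979) and Zhao and Lai (2020), among others. Ralescu (1995) proved laws of the iterated logarithm for both estimators about deterministic centering functions. To replace the centering by the density itself, he needed a Lipschitz condition and an upper limit on the growth of $k$.

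The centering functions are the subject of this paper. Fix $0<m<1$, write $B(x,t)$ for the closed ball, and put

$$H(x,t)=\mu(B(x,t)),\qquad r(x)=r_m(x)=\min\{t\ge0:H(x,t)\ge m\},\qquad B_x=B(x,r(x)).$$

For $m=k/n$, the centering functions are

$$\bar g^*(x)=\frac m{c_0r(x)^p},\qquad \bar g(x)=\frac1{r(x)^p}\int K\Big(\frac{x-y}{r(x)}\Big)\,d\mu(y).\tag{1.2}$$

With a fixed bandwidth and a compactly supported kernel, smoothing loses no information, since the convolution determines $\mu$ by Fourier inversion. This argument is unavailable for (1.2), where the bandwidth depends on both $x$ and $\mu$. It is thus natural to ask whether the bias of nn estimators reflects an actual loss of information.

Take the Epanechnikov kernel $K(y)=(p+2)(1-|y|^2)_+/(2c_0)$. Then

$$\bar g=\frac{p+2}2\,\bar g^*\Big(1-\frac{D^2}{r^2}\Big),\qquad D(x)^2=\frac1m\int_0^mr_s(x)^2\,ds=r(x)^2-\frac2m\int_0^{r(x)}tH(x,t)\,dt.\tag{1.3}$$

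Knowing $(\bar g^*,\bar g)$ is therefore the same as knowing $(r,D)$. The function $D$ is the *distance to a measure* of Chazal, Cohen-Steiner and Mérigot (2011), which Biau *et al.* (2011) used for density estimation. Chazal *et al.* proved that $D$ depends continuously on $\mu$ in the Wasserstein metric. In the converse direction, the functions $r_m$ for *all* $m$ evidently determine $\mu$, and Buchet (2014) considered the recovery of finitely supported measures from $D$. We know of no earlier inversion theorem for general laws at a single value of $m$.

We prove that $(r,D)$ determines $\mu$ whenever $m\le1/2$ and $\mu$ has no atom of mass at least $m$. No smoothness, support or moment condition is required. The reason is that $H$ solves a wave equation in $(x,t)$, while $r$ is 1-Lipschitz. The graph of $r$ can consequently serve as an initial surface, and $D$ supplies the missing normal derivative.

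The wave equation for spherical means is classical (John, 1955). It has been used to invert means with all radii and with centers on a hypersurface (Finch, Patch and Rakesh, 2004). Uniqueness for one or two constant radii is surveyed by Zalcman (1980), and smoothly varying radii are treated microlocally by Webber and Quinto. In our problem the radius is merely Lipschitz and is generated by the unknown law.

Section 2 gives the inversion formula, proves that the threshold $1/2$ is sharp, and shows that neither $r$ nor $D$ suffices alone. Section 3 treats kernel-type local linear regression and stability. Three proofs are deferred to the Appendix.

## 2. The Inversion Formula

Assume that

$$\mu(\{x\})<m\qquad\text{for all }x.\tag{2.1}$$

The function $r$ is 1-Lipschitz and tends to infinity with $|x|$, so (2.1) is equivalent to $r_*:=\min r>0$.

As observed by Chazal *et al.* (2011), $mD(x)^2$ is the minimum of $\int|x-y|^2d\pi(y)$ over the measures $0\le\pi\le\mu$ of mass $m$. Hence $(|x|^2-D(x)^2)/2$ is a supremum of affine functions. Its gradient

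$$M(x)=x-\tfrac12\nabla D^2(x)$$

exists almost everywhere, and $\operatorname{div}M$ is a nonnegative Radon measure. When $\mu$ has a density, $M(x)=m^{-1}\int_{B_x}y\,d\mu(y)$. This is the centroid of the neighbors of $x$, familiar from the mean shift method of Fukunaga and Hostetler (1975). Define

$$\sigma(dx)=\frac1p\,\bar g^*(x)\,(\operatorname{div}M)(dx).\tag{2.2}$$

We next describe the inversion kernel. Let $\chi_+^b(w)=w_+^b/\Gamma(b+1)$ for $b>-1$, and extend this family of distributions by $(\chi_+^b)'=\chi_+^{b-1}$. Then $w\chi_+^{b-1}=b\chi_+^b$. Let $\kappa_p$ be the distribution supported in $[1,\infty)$ with

$$\kappa_p'(u)=\frac{2\sqrt\pi}{\Gamma(p/2)}\,(u+1)^{-(p+1)/2}\,\chi_+^{-(p+1)/2}(u-1).\tag{2.3}$$

For example,

$$\kappa_1(u)=1_{\{u>1\}},\qquad \kappa_2(u)=\frac{u}{\sqrt{u^2-1}}\,1_{\{u>1\}},\qquad \kappa_3(u)=1_{\{u>1\}}+\delta(u-1).$$

On $\Omega=\mathbf R^p\times(0,\infty)$ consider, for fixed $(x,t)\in\Omega$, the distribution

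$$G_{x,t}(z,T)=\kappa_p\Big(\frac{T^2+t^2-|z-x|^2}{2Tt}\Big)1_{\{T>t\}}.\tag{2.4}$$

It is supported in the cone $T\ge t+|z-x|$, that is, where $B(x,t)\subset B(z,T)$. Its meaning at the vertex is specified in (A.1).

**THEOREM 1.** *If $0<m<1$ and $\mu$ satisfies* (2.1), *then*

$$\big(\mu(B(z,T))-m\big)_+=\int_{\mathbf R^p}G_{x,r(x)}(z,T)\,\sigma(dx)\tag{2.5}$$

*as distributions on $\Omega$. For $p=1,2$ the right side is an ordinary integral, and equality holds for almost every $(z,T)$.*

*Proof.* We show that both sides solve the same initial value problem for the operator

$$\mathcal LV=\partial_t(t^{1-p}\partial_tV)-t^{1-p}\Delta V,$$

where $\Delta$ acts on the space variable.

**LEMMA 1.** *The function $V=(H-m)_+$ satisfies*

$$\langle\mathcal LV,\varphi\rangle=pc_0\int\varphi(x,r(x))\,\sigma(dx),\qquad\varphi\in C_c^\infty(\Omega).\tag{2.6}$$

To prove this, suppose first that $\mu$ has a smooth positive density $f$. With $d\theta$ denoting surface measure on the unit sphere,

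$$H_t=t^{p-1}\int f(x+t\theta)\,d\theta,\qquad\nabla H=t^{p-1}\int\theta f(x+t\theta)\,d\theta .$$

The divergence theorem gives $\Delta H=t^{p-1}\partial_t\int f(x+t\theta)\,d\theta$, so $\mathcal LH=0$. Since $H_t>0$ and $H(x,r(x))=m$, the function $r$ is smooth. Integration by parts over $\{t>r(x)\}$ yields

$$\langle\mathcal LV,\varphi\rangle=-\int_{t>r(x)}t^{1-p}(H_t\varphi_t-\nabla H\cdot\nabla\varphi)\,dx\,dt=\int r^{1-p}(H_t+\nabla H\cdot\nabla r)\,\varphi\,dx,$$

the last integrand being evaluated at $t=r(x)$.

Now take the divergence of $m(M(x)-x)=\int_{B_x}(y-x)f(y)\,dy$. Differentiating the integrand contributes $-pm$, which cancels the same term on the left. The moving boundary gives

$$m\operatorname{div}M=r^p\int(1+\theta\cdot\nabla r)f(x+r\theta)\,d\theta=r\,(H_t+\nabla H\cdot\nabla r).\tag{2.7}$$

As $pc_0\sigma=mr^{-p}\operatorname{div}M$, this proves (2.6) in the smooth case.

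For general $\mu$, let $\mu^{(j)}$ be its convolution with a nondegenerate centered normal law that has mass at most $1/(2j)$ outside $B(0,1/j)$. Use the mass parameter $m-1/j$ for $\mu^{(j)}$, with $j$ large. The corresponding radii satisfy

$$r_{m-2/j}-1/j\le r^{(j)}\le r_m+1/j .$$

Quantile functions are left-continuous and all these radii are 1-Lipschitz, so $r^{(j)}\to r$ locally uniformly. For every $x$, we have $H^{(j)}(x,t)\to H(x,t)$ for almost every $t$. By (1.3), $D^{(j)}\to D$ pointwise and locally boundedly. Thus $\operatorname{div}M^{(j)}\to\operatorname{div}M$ as distributions, and also vaguely, because these measures are nonnegative. Since $r_*>0$, both sides of (2.6) pass to the limit. This proves Lemma 1.

The next statement is a form of the known fundamental solution of the wave equation on de Sitter space (see Yagdjian and Galstian, 2009). A direct proof is given in the Appendix.

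**LEMMA 2.** *In the variables $(z,T)$, we have $\mathcal LG_{x,t}=pc_0\,\delta_{(x,t)}$.*

For a test function $\varphi$, the map $x\mapsto\langle G_{x,r(x)},\varphi\rangle$ is continuous and compactly supported. Hence the right side of (2.5) is well defined. Let $W$ be the difference of the two sides. The lemmas give $\mathcal LW=0$. By the Lipschitz property of $r$, the support of $W$ lies in $\{T\ge r(z)\}$, and the part of this set below any fixed height is compact.

We may therefore take the Fourier transform in $z$. For each frequency $\xi$,

$$(T^{1-p}\widehat W')'+|\xi|^2T^{1-p}\widehat W=0\quad\text{on }(0,\infty),\qquad\widehat W=0\quad\text{on }(0,r_*).$$

Distributional solutions of this ordinary differential equation are classical. So $\widehat W=0$, which proves (2.5). For $p=1,2$ the kernel is a nonnegative locally integrable function, and the last assertion follows from Tonelli's theorem. ∎

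**THEOREM 2.** *Let $\mu$ satisfy* (2.1), *and let $\nu$ be a probability measure with the same $r$ and the same $M$. This holds in particular if $\mu$ and $\nu$ have the same $r$ and $D$.*

(a) *If $m\le1/2$, then $\mu=\nu$.*

(b) *If $m>1/2$ and both laws have finite moments of all orders, then they agree outside the convex set $\bigcap_xB_x$.*

(c) *Part* (a) *fails for every $m>1/2$: the standard normal density shares its $r$ and $D$ with infinitely many smooth densities.*

*Proof.* Having the same $r$, the law $\nu$ also satisfies (2.1). Theorem 1 gives

$$\max(\mu(B),m)=\max(\nu(B),m)\tag{2.8}$$

for almost every closed ball $B$. Decreasing limits extend (2.8) to all closed balls. Increasing limits then extend it to all half-spaces whose boundaries are null for both laws.

(a) Consider such a half-space. If it or its complement has $\mu$-probability greater than $m$, then (2.8) shows that $\mu$ and $\nu$ agree on it. Otherwise both sets have probability at most $m\le1/2$ under both laws, so all four probabilities equal $1/2$. The Cramér–Wold theorem gives $\mu=\nu$.

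(b) Put $h=\mu-\nu$, fix $x$ and $\varepsilon>0$, and let $R=r(x)+\varepsilon$. By (2.8), $h(B(z,T))=0$ when $|z-x|<\varepsilon$ and $T\ge R$. We claim that

$$\int P(y)\,\psi(|y-z|^2)\,dh(y)=0\tag{2.9}$$

for all such $z$, all $\psi\in C_c^\infty(R^2,\infty)$ and all polynomials $P$. The case $P=1$ has just been established.

If (2.9) holds for $P$, then by dominated convergence it remains true when $\psi$ is replaced by its bounded primitive $\int_0^{\cdot}\psi$. Differentiating that identity in $z_i$ gives (2.9) for $y_iP$, and the claim follows by induction. Polynomial approximation now shows that $h$ vanishes outside $B(x,R)$. Let $\varepsilon\to0$ and vary $x$.

(c) A point $y\notin B_x$ lies on the boundary of a half-space disjoint from $B_x$, and this half-space has probability at most $1-m<1/2$. For the standard normal law, $|y|$ is therefore bounded below. So all the $B_x$ contain a common ball $B(0,2\varepsilon)$.

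Add to the density any sufficiently small smooth function that is supported in $B(0,\varepsilon)$ and orthogonal to the polynomials of degree at most two. This leaves $H(x,t)$ unchanged for $t$ near $r(x)$, so it preserves $r$. It also preserves $\int(r(x)^2-|x-y|^2)_+\,d\mu(y)$, and hence $D$. ∎

Both functions are needed, as the following result shows. Its proof is in the Appendix.

**THEOREM 3.** *Let $0<m<1$.*

(a) *In every dimension $p$, infinitely many positive real-analytic densities have the same $r$, and hence the same $\bar g^*$, as the density proportional to $(1+|y|^2)^{-p}$.*

(b) *On the line, infinitely many compactly supported densities have the same $D$ as the uniform density on $[-1/2,1/2]$. Consequently, in every dimension, distinct nonatomic laws carried by a line can have the same $D$.*

*Remarks.*

1. Condition (2.1) cannot be omitted. If $\mu$ consists of two atoms, each of mass at least $m$, then $r$ and $D$ both equal the distance to the support, whatever the masses.

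2. The formula is local: the probability of a ball $B$ with $\mu(B)>m$ is recovered from the centering functions near those $x$ with $B_x\subset B$. It also applies to the empirical measure of $n$ distinct points when $2\le k<n$, in which case (1.2) coincides with (1.1).

3. Although $\bar g^*$ has infinite integral, $\sigma$ has total mass exactly $1-m$ for every smooth positive density. Indeed, $|\nabla r|<1$ in this case, so $x\mapsto x+r(x)\theta$ is injective, with Jacobian $1+\theta\cdot\nabla r$. Its range is the set of $y$ with $\mu\{y':\theta\cdot y'<\theta\cdot y\}>m$, which has probability $1-m$. The assertion follows from (2.7).

4. The densities in Theorem 3(a) have polynomial tails. For $p\ge2$ and $m\le1/2$, we do not decide whether $r$ alone identifies compactly supported densities, or whether $D$ alone identifies absolutely continuous laws.

## 3. Kernel-Type NN Estimators and Stability

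In regression and testing, the balls $B_x$ come from one law, while the quantity being smoothed is a signed function $h\in L^1(\mathbf R^p)$. For an integer $\beta\ge1$ put

$$U_\beta(x,t)=\int(t^2-|x-y|^2)_+^\beta\,h(y)\,dy .$$

If $h\in C_c^\infty$, then $U_\beta$ is a smooth solution on $\Omega$ of the Euler–Poisson–Darboux equation

$$U_{tt}-\frac\lambda t\,U_t=\Delta U,\qquad\lambda=2\beta+p-1.\tag{3.1}$$

For real $\beta>2$ this follows by differentiating under the integral. The other cases follow by analytic continuation in $\beta$, using $U_\beta=t^{2\beta+p}\int(1-|y|^2)_+^\beta h(x+ty)\,dy$. For $h\in L^1$, the function $U_\beta$ is a limit of such solutions in $C^1$ on compact sets.

We need an energy inequality, proved in the Appendix. The exponential factor in its weight follows the ghost weight method of Alinhac (2001).

**LEMMA 3.** *Let $r$ be positive and 1-Lipschitz, with $r(x)\to\infty$ as $|x|\to\infty$. Let $U$ be a limit, in $C^1$ on compact subsets of $\Omega$, of smooth solutions of* (3.1). *Put*

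$$v=t^{-\lambda/2}U,\qquad e=v_t^2+|\nabla v|^2+v^2/t^2,\qquad\Phi=(1+1/t)^A\exp\{A(|x|-t)\},$$

*where $A=2+\lambda+\lambda^2/2$. Then, for every $T>0$,*

$$\int_{r(x)<T}(\Phi e)(x,T)\,dx\le\int_{r(x)<T}\Big[\Phi\Big(|\nabla v+v_t\nabla r|^2+(1-|\nabla r|^2)v_t^2+\frac{v^2}{t^2}\Big)\Big]_{t=r(x)}dx.\tag{3.2}$$

Local regression is commonly used with a fixed span $m=k/n$ (Cleveland and Devlin, 1988). Let the design law $\mu$ have a density $f$, and let $\eta\in L^1(\mu)$ be the regression function. For an integer $\gamma\ge0$, the population local linear fit at $x$ is the unique affine function $\ell_x$ satisfying

$$\int_{B_x}\Big(1-\frac{|y-x|^2}{r(x)^2}\Big)^\gamma\big(\eta(y)-\ell_x(y)\big)\binom1y f(y)\,dy=0 .$$

The values $\gamma=0,1,2$ give the uniform, Epanechnikov and biweight kernels.

**THEOREM 4.** *Fix any design density and any integer $\gamma\ge0$. If $m\le1/2$, the fits $\{\ell_x:x\in\mathbf R^p\}$ determine $\eta$ almost everywhere with respect to $\mu$. For every $m>1/2$ this fails for the standard normal design.*

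*Proof.* Suppose that $\eta_1$ and $\eta_2$ have the same fits, and set $h=(\eta_1-\eta_2)f$. The normal equations say that all first derivatives of $U_{\gamma+1}$ vanish on the graph of $r$. Hence $U_{\gamma+1}$ equals a constant $a$ there.

Constants solve (3.1), so Lemma 3 applies to $U_{\gamma+1}-a$. The right side of (3.2) is zero, and thus $U_{\gamma+1}=a$ on $\{t>r(x)\}$. Applying $t^{-1}\partial_t$ a total of $\gamma+1$ times, we find that $h$ integrates to zero over every ball of $\mu$-probability greater than $m$.

It follows that $h$ integrates to zero over $\mathbf R^p$, over every half-space of probability greater than $m$, and over the complements of these half-spaces. Only half-spaces of probability $1/2$, when $m=1/2$, remain. Up to a $\mu$-null set, each is a decreasing limit of parallel half-spaces of larger probability. All one-dimensional projections of $h$ therefore vanish, and $h=0$.

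For $m>1/2$, take a nonzero smooth $h$ that is supported in the ball $B(0,\varepsilon)$ from the proof of Theorem 2(c) and is orthogonal to all polynomials of degree at most $2\gamma+1$. Then $\eta$ and $\eta+h/f$ have the same fits. ∎

We turn to stability. Let $h$ be integrable and supported in the closed unit ball $\mathbf B$, with $\int h=0$. Its energy is

$$\mathcal E(h)=-\iint|y-y'|\,h(y)h(y')\,dy\,dy'=C_p\int\!\!\int_{-\infty}^\infty\Big(\int_{\theta\cdot y>s}h(y)\,dy\Big)^2ds\,d\theta,\tag{3.3}$$

where $C_p>0$ (Baringhaus and Franz, 2004). For a difference of two densities, this is their energy distance. Define

$$I_0(x)=\int_{B_x}h(y)\,dy,\qquad I_1(x)=\int_{B_x}y\,h(y)\,dy,\qquad N_\mu(h)^2=\int\frac{I_0(x)^2+|I_1(x)|^2}{(1+|x|)^{p+1}}\,dx .$$

The seminorm $N_\mu$ is defined in the same way for finite signed measures on $\mathbf B$.

**THEOREM 5.** *Let $m\le1/2$, and let $\mu$ be supported in $\mathbf B$ and satisfy* (2.1). *There is a constant $C$, depending only on $p$, such that*

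$$\mathcal E(h)\le C(1+1/r_*)^C\,N_\mu(h)^2\tag{3.4}$$

*for every $h\in L^1(\mathbf B)$ with $\int h=0$. If $f_1,f_2$ are densities on $\mathbf B$ bounded by $L$, with radii $r^{(1)},r^{(2)}$ and centroids $M^{(1)},M^{(2)}$, then*

$$\mathcal E(f_1-f_2)\le C(p,m,L)\int\frac{|r^{(1)}-r^{(2)}|^2+|M^{(1)}-M^{(2)}|^2}{(1+|x|)^{p+1}}\,dx.\tag{3.5}$$

*Proof.* We bound the right side of (3.2) in terms of $N_\mu(h)$, and then recover (3.3) from the left side as $T\to\infty$. The value of $C$ may change from line to line.

Let $x$ be a point at which $r$ is differentiable. For every $x'$,

$$r(x')\le\max\{|x'-y|:y\in B_x\cap\operatorname{supp}\mu\},$$

with equality at $x'=x$. Comparing directional derivatives shows that $\nabla r(x)$ lies in the convex hull of the vectors $(x-y)/r(x)$ with $y\in\partial B_x\cap\mathbf B$. Thus $\nabla r=(x-\bar y)/r$, where $\bar y$ is the mean of a law on $\partial B_x\cap\mathbf B$. The total variance of that law is $r^2-|x-\bar y|^2$, and it is at most 1. Hence

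$$|\bar y|\le1,\qquad 0\le1-|\nabla r|^2\le\min(1,r^{-2}).\tag{3.6}$$

Apply Lemma 3 with $\lambda=p+1$ to $U=U_1-a$. Choose the constant $a$ so that $F(x)=U(x,r(x))$ has mean zero on $B(0,2)$. On the graph, $U_t=2rI_0$ and $\nabla U=2(I_1-xI_0)$. Consequently, almost everywhere,

$$\nabla F=2(I_1-\bar yI_0),$$

$$\nabla v+v_t\nabla r=r^{-\lambda/2}\Big(\nabla F-\frac{\lambda F}{2r}\nabla r\Big),\qquad v_t=r^{-\lambda/2}\Big(2rI_0-\frac{\lambda F}{2r}\Big).$$

By (3.6), the integrand on the right of (3.2) is at most

$$C\,\Phi\,r^{-p-1}\big(I_0^2+|I_1|^2+F^2/r^2\big).$$

Since $r\ge|x|-1$, on the graph we have $\Phi\le C(1+1/r_*)^A$ and $1+|x|\le(1+2/r_*)r$.

To dispose of $F$, use Hardy's inequality

$$\int_1^\infty\psi^2s^{-4}\,ds\le\frac49\int_1^\infty\psi'^2s^{-2}\,ds,\qquad\psi(1)=0.$$

Apply it along rays to $F$ multiplied by a cutoff that is 0 on $\mathbf B$ and 1 outside $B(0,2)$. Together with the Poincaré inequality on $B(0,2)$, this gives

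$$\int\frac{F^2\,dx}{(1+|x|)^{p+3}}\le C\int\frac{|\nabla F|^2\,dx}{(1+|x|)^{p+1}}\le CN_\mu(h)^2 .$$

The right side of (3.2) is therefore at most $C(1+1/r_*)^CN_\mu(h)^2$, uniformly in $T$.

For the left side, let $s_\theta=\max\{s:\mu\{\theta\cdot y\ge s\}\ge m\}$, and write $x=(T+s)\theta$ with $-1<s<s_\theta$. For fixed $(\theta,s)$ and large $T$, the interior of $B(x,T)$ contains the compact set $\mathbf B\cap\{\theta\cdot y\ge s_\theta\}$. Hence $r(x)<T$. Moreover $\Phi(x,T)\ge\exp(-A)$ and $U(x,T)=O(T)$, so that

$$T^{(p-1)/2}\,v_t(x,T)\longrightarrow2\int_{\theta\cdot y>s}h(y)\,dy .$$

Since $dx=(T+s)^{p-1}ds\,d\theta$, Fatou's lemma bounds the part of (3.3) with $-1<s<s_\theta$. The integrand vanishes for $s\le-1$. Because $\int h=0$, the part with $s>-s_{-\theta}$ equals the part with $s<s_\theta$. These two regions cover almost all $(\theta,s)$, since for $m\le1/2$ a median of $\theta\cdot y$ lies in $[-s_{-\theta},s_\theta]$. This proves (3.4).

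For (3.5), take $d\mu=f_1\,dy$ and $h=f_1-f_2$, so that $r_*\ge(m/(c_0L))^{1/p}$. By convexity, the part of any sphere inside $\mathbf B$ has area at most $pc_0$. Therefore

$$|I_0|\le pc_0L\,|r^{(1)}-r^{(2)}|,\qquad|I_1|\le m\,|M^{(1)}-M^{(2)}|+|I_0|,$$

and (3.5) follows from (3.4). ∎

Let $\mu_n$ be the empirical measure and take $m=k_n/n$. For a candidate density $g$ on $\mathbf B$, put $N_n(g)=N_{\mu_n}(\mu_n-g)$. When the observations are distinct, this statistic uses the data only through $R_n(x)$ and the centroid of the $k_n$ nearest neighbors of $x$.

**COROLLARY.** *Let the $X_i$ have a density $f$ supported in $\mathbf B$. Suppose that $k_n\le n/2$ and $\liminf k_n/n>0$. There is a constant $C$ such that, almost surely, for all large $n$ and simultaneously for all densities $g$ on $\mathbf B$,*

$$N_n(f)\le C\sqrt{\frac{\log\log n}n},\qquad\mathcal E(f-g)^{1/2}\le C\Big(N_n(g)+\sqrt{\frac{\log\log n}n}\Big).$$

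*Proof.* The functions $1_B(y)$ and $y_i1_B(y)$, with $B$ a ball, form bounded Vapnik–Chervonenkis classes on $\mathbf B$. By the law of the iterated logarithm for such classes (Dudley and Philipp, 1983), their empirical means are eventually within $C\sqrt{n^{-1}\log\log n}$ of their expectations, uniformly and almost surely. This gives the first bound.

Choose $\rho>0$ with $\sup_x\mu(B(x,\rho))<\liminf k_n/n$. The same uniform convergence gives $\min_xR_n(x)\ge\rho$ for large $n$. Now apply (3.4) to $\mu_n$ and $h=f-g$, and use $N_{\mu_n}(f-g)\le N_n(f)+N_n(g)$. ∎

*Remarks.*

5. Under the conditions of the corollary, rejecting $f=g$ when $N_n(g)>n^{-1/2}\log n$ gives a test that is strongly consistent against every alternative density on $\mathbf B$, although $k_n/n$ does not tend to zero.

6. All the results use centers $x$ throughout $\mathbf R^p$, including centers outside the support. They describe the information that nn smoothing retains, and do not assert faster rates for pointwise density estimation.

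## Appendix

### A.1. Proof of Lemma 2

Put $a=(1-p)/2$. For $b\ge a$, let $E_b(\zeta,\tau)$ be the homogeneous distribution of degree $2b$ that is supported in $\{\tau\ge|\zeta|\}$ and equals $\chi_+^b(\tau^2-|\zeta|^2)$ for $\tau>0$. The classical forward fundamental solution of the wave equation (Hörmander, 1990, Section 6.2) is given by

$$(\partial_\tau^2-\Delta)E_a=2\pi^{(p-1)/2}\delta .$$

Expanding the smooth factor in (2.3) about $u=1$ and integrating gives

$$\kappa_p(u)=\sum_{j=0}^pb_j\,\chi_+^{a+j}(u-1)+\rho(u),\qquad b_0=\frac{2\sqrt\pi}{\Gamma(p/2)}\,2^{-(p+1)/2},$$

where $\rho$ is continuous and vanishes for $u\le1$. The argument $u$ of $\kappa_p$ in (2.4) satisfies $u-1=((T-t)^2-|z-x|^2)/(2Tt)$. The precise definition of (2.4) is accordingly

$$G_{x,t}(z,T)=\sum_{j=0}^pb_j\,(2Tt)^{-a-j}E_{a+j}(z-x,T-t)+\rho(u)1_{\{T>t\}}.\tag{A.1}$$

On $\{T>t\}$ the function $u$ has no critical point, and differentiation gives

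$$u_T^2-|\nabla u|^2=\frac{u^2-1}{T^2},\qquad u_{TT}-\frac{p-1}Tu_T-\Delta u=\frac{(p+1)u}{T^2}.$$

On this set, therefore,

$$\mathcal LG_{x,t}=T^{-p-1}\big[(u^2-1)\kappa_p''+(p+1)u\kappa_p'\big].$$

The bracket vanishes by (2.3) and the rule $w\chi_+^{b-1}=b\chi_+^b$. Hence $\mathcal LG_{x,t}$ is supported at $(x,t)$, and is a finite combination of $\delta_{(x,t)}$ and its derivatives.

By (A.1) and homogeneity, as $\varepsilon\to0$,

$$\varepsilon^{p-1}G_{x,t}(x+\varepsilon\zeta,t+\varepsilon\tau)\longrightarrow b_0(2t^2)^{-a}E_a(\zeta,\tau)$$

in the sense of distributions. Consequently

$$\varepsilon^{p+1}(\mathcal LG_{x,t})(x+\varepsilon\zeta,t+\varepsilon\tau)\longrightarrow t^{1-p}b_0(2t^2)^{-a}\,2\pi^{(p-1)/2}\delta=\frac{2\pi^{p/2}}{\Gamma(p/2)}\,\delta=pc_0\,\delta .$$

Under this scaling, a derivative of $\delta$ of order $j\ge1$ would grow like $\varepsilon^{-j}$. No such term can occur, and the lemma follows. ∎

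### A.2. Proof of Theorem 3

(a) The construction adapts the idea of Ungar (1954) on functions with zero integral over congruent spherical caps. Allowing a singularity at one pole makes it work for every cap size.

The density $f_0\propto(1+|y|^2)^{-p}$ is the image of the uniform law on $S^p$ under stereographic projection from the north pole $\mathsf N$. Balls of probability $m$ correspond to closed caps that avoid $\mathsf N$ and have a fixed angular radius $\alpha\in(0,\pi)$.

For $\Lambda>0$, let $\phi_\Lambda$ be the regular solution on $[0,\pi)$ of

$$(\sin^{p-1}\vartheta\;\phi')'+\Lambda\sin^{p-1}\vartheta\;\phi=0,\qquad\phi(0)=1,\quad\phi'(0)=0 .$$

Taking $\vartheta$ to be the distance from the south pole gives a real-analytic eigenfunction $h_\Lambda$ of the Laplacian on $S^p\setminus\{\mathsf N\}$.

Consider one of the caps, with center $\omega$. Averaging $h_\Lambda$ over the isometries that fix $\omega$ gives a regular radial eigenfunction on the cap. This must be $h_\Lambda(\omega)\,\phi_\Lambda(\operatorname{dist}(\omega,\cdot))$. The integral of $h_\Lambda$ over the cap is thus a multiple of

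$$\int_0^\alpha\phi_\Lambda(\vartheta)\sin^{p-1}\vartheta\,d\vartheta=-\Lambda^{-1}\sin^{p-1}\alpha\;\phi_\Lambda'(\alpha).$$

It vanishes for each of the infinitely many positive radial Neumann eigenvalues $\Lambda_j$ of the cap. The functions $h_{\Lambda_j}$ are linearly independent.

For $p=1$ they are bounded. For $p\ge2$, the equation has a regular singular point at $\varrho=\pi-\vartheta=0$, with exponents $0$ and $2-p$. Modulo bounded functions, every $h_{\Lambda_j}$ therefore lies in the span of $\log\varrho$ and $\varrho^{-i}$, $1\le i\le p-2$.

Finitely many linear conditions thus make a combination $h$ of the $h_{\Lambda_j}$ bounded, and one more gives it mean zero. An infinite-dimensional space of such combinations remains. Regard $h$ as a function on $\mathbf R^p$. For small $\varepsilon$, the function $f_0(1+\varepsilon h)$ is a positive real-analytic density that assigns probability $m$ to every $B_x$. It therefore has the same $r$.

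(b) Let $Q$ be smooth and odd, with $Q'>0$ on $[-1/2,1/2]$. Let $\mu$ be the image under $Q$ of the uniform law on that interval, and put $l=(1-m)/2$. For $|t|\le l$, the interval $Q([t-m/2,t+m/2])$ is the ball $B_x$ with center

$$x(t)=\tfrac12\big(Q(t-m/2)+Q(t+m/2)\big).$$

For $|x|>x(l)$, the ball $B_x$ meets the support in one of the two extreme intervals of this family.

Let $z_1,z_2$ be distinct positive roots of $\tan z=z$, and take

$$Q(t)=bt+\varepsilon_1\sin(2z_1t/m)+\varepsilon_2\sin(2z_2t/m).$$

Since $z_j^{-1}\sin z_j=\cos z_j$, the mean of $Q$ over $[t-m/2,t+m/2]$ equals $x(t)$. Thus $M$ is the projection onto $[-x(l),x(l)]$, and

$$D(x)^2=\big(|x|-x(l)\big)_+^2+\frac1m\int_{-m/2}^{m/2}Q(t)^2\,dt .$$

This agrees with the function for the uniform law provided that

$$bl+\sum_{j=1}^2\varepsilon_j\cos z_j\,\sin(2z_jl/m)=l,\qquad\int_{-m/2}^{m/2}Q(t)^2\,dt=\frac{m^3}{12}.\tag{A.2}$$

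Both equations hold at $(b,\varepsilon_1,\varepsilon_2)=(1,0,0)$. At that point the gradient of the second is a nonzero multiple of $(1,0,0)$, because $\int_{-m/2}^{m/2}t\sin(2z_jt/m)\,dt=0$. The two gradients are therefore independent if $\sin(2z_1l/m)\ne0$.

Such a root $z_1$ exists. The gaps between consecutive positive roots tend to $\pi$ without ever equaling $\pi$, so the roots cannot all lie in one lattice. By the implicit function theorem, (A.2) defines a curve through $(1,0,0)$. Points of the curve near $(1,0,0)$ give distinct functions $Q$ with $Q'>0$, and hence distinct densities.

Finally, place these laws on the first coordinate axis of $\mathbf R^p$. This adds the same term $x_2^2+\dots+x_p^2$ to each $D^2$. ∎

### A.3. Proof of Lemma 3

The region $\{r(x)\le t\le T\}$ is compact in $\Omega$, so it suffices to treat smooth $U$. Equation (3.1) becomes

$$v_{tt}-\Delta v=qv/t^2,\qquad q=\lambda(\lambda+2)/4,$$

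and $A=2(q+1)$. For $x\ne0$, direct differentiation gives

$$\frac{\partial_t(\Phi e)-2\operatorname{div}(\Phi v_t\nabla v)}\Phi=\frac{Avv_t}{t^2}-\frac{2v^2}{t^3}-\frac{Ae}{t(1+t)}-A\Big(e+2v_t\,\nabla v\cdot\frac x{|x|}\Big).\tag{A.3}$$

The last parenthesis is at least $v^2/t^2$. Also,

$$\frac{2|vv_t|}{t^2}\le\frac{v_t^2}{t(1+t)}+\frac{1+t}t\,\frac{v^2}{t^2}\le\frac e{t(1+t)}+\frac{2v^2}{t^2}.$$

Hence (A.3) is nonpositive. The weight $\Phi$ is locally Lipschitz, so integration over $\{r(x)<t<T\}$ gives

$$\int_{r(x)<T}(\Phi e)(x,T)\,dx\le\int_{r(x)<T}\big[\Phi\,(e+2v_t\nabla v\cdot\nabla r)\big]_{t=r(x)}\,dx .$$

Completing the square on the right yields (3.2). ∎
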